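# Assortment Optimization under a Constant Number of Intrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study assortment optimization when the market has $k$ segments and the preference lists of each segment are the paths to the root of its own tree. Paul, Davis and Feldman, who solve the problem for a single tree, ask whether it remains tractable for a constant number of such intrees. First, we show that it is NP-hard to approximate within a factor of $0.99$ already for two intrees. Second, we show that for fixed $k$ and at most $p$ distinct prices, the best polynomial time guarantee is $\Theta(1/\min\{k,p\})$ unless P = NP. Thus, up to a constant factor, no efficient algorithm improves on catering to a single segment or to a single price. Third, assuming the Unique Games Conjecture, we place the best guarantee for unrestricted prices between $1/k$ and $7/k$. This last bound holds even when some assortment earns nearly as much as personalized offers would.

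## 1 Introduction

### Overview and Motivation

In a ranking-based choice model, each customer buys the first offered product on her preference list. Choosing the assortment with the largest expected revenue is intractable in general, so it is useful to know which families of lists make it easy. One such family is the intree model of Honhon, Jonnalagedda and Pan [11], in which every list is a path to the root of a tree of products. Paul, Davis and Feldman [16] extend this model to all paths that move steadily towards or away from the root. They give a dynamic program for the assortment problem and a compact linear program for network revenue management.

A single intree forces all customers to agree on which product replaces which. A natural remedy is to give each of $k$ market segments its own tree. The conclusion of [16] asks whether the assortment problem can then be solved in polynomial time for constant $k$.

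The retailer can always earn a $1/k$ fraction of the optimum by optimizing for one segment and ignoring the others. One might hope to do much better, perhaps with a dynamic program that tracks one predecessor per tree. We show that the simple strategy is optimal up to an absolute constant unless P = NP, even if the exponent of the running time may depend arbitrarily on $k$.

### Contributions

First, we answer the question of [16]. With two intrees, it is NP-hard to earn 99% of the optimal revenue (Theorem 3.1).

Second, we determine the order of the best guarantee. Unless P = NP, it is $\Theta(1/\min\{k,p\})$ for $k$ intrees and at most $p$ distinct positive prices (Corollary 4.3). In terms of $p$, we obtain the leading constant as well. For each $\epsilon>0$, a number of intrees linear in $p$ makes it NP-hard to beat the $1/p$ guarantee of revenue-ordered assortments by a factor of $1+\epsilon$ (Theorem 4.1).

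Third, we give a small explicit constant under the Unique Games Conjecture. Let $W$ be the revenue earned if every customer buys the most expensive product on her list. Revenue $W/k$ is always easy to obtain. For every $k\ge 8$ and every small $\epsilon>0$, we show that it is NP-hard to earn more than $7W/k$, even when some assortment earns $(1-\epsilon)W$ (Theorem 5.1). A proof of the conjecture has recently been announced [15]. We keep it as an explicit hypothesis and use it only for this result.

When the number of prices is unrestricted, all of these bounds hold even if every tree is a path.

The main difficulty is that a product occupies one node of each tree, and all customers who pass through that node continue in the same way. Each product can therefore take part in very few constraints. We address this by recursion. Starting from an instance whose optimum may be as low as $\alpha W$, we take many copies of it and impose the same new constraints on all customers within a copy. Reducing $\alpha$ by a constant factor then costs roughly $1/\alpha$ new trees, and these costs form a geometric series.

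### Related Literature

Aouad, Farias, Levi and Segev [1] show that the general ranking-based problem with $n$ products is NP-hard to approximate within $n^{1-\epsilon}$. We borrow their use of geometrically spaced prices. Applied to graphs of degree $\Delta$, their reduction from independent set yields lists that can be greedily arranged in $O(\Delta^2)$ intrees, with a gap of at most $\Delta$. This direct route gives hardness for large constant $k$, but a gap of order at most $\sqrt{k}$.

Berbeglia and Joret [3] prove the $1/p$ guarantee for revenue-ordered assortments and show that their analysis of this heuristic is tight. For arbitrary efficient algorithms, they note that [1] rules out a guarantee of order $1/p^{1-\epsilon}$. Feldman, Paul and Topaloglu [8] prove NP-hardness for lists of length two. In contrast with our results, a fixed number of logit segments admits an FPTAS [6]. An intree is also the special case of the Markov chain choice model [4] in which transitions are deterministic and acyclic.

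Our recursion resembles the Zykov-type construction that Bradač, Fox, Steiner, Sudakov and Zhang [5] use to obtain degenerate clique-free graphs of large fractional chromatic number. Here the recursion must also preserve a hidden, nearly perfect solution. Section 4 uses label cover in the manner of covering reductions such as Feige's [7]. Lemma 5.2 adapts the multiscale and bucketing arguments of Guruswami, Håstad, Manokaran, Raghavendra and Charikar [9] for ordering problems, with the influence decoding of [13]. Svensson [18] proves related hardness for destroying long paths in acyclic graphs.

Section 2 describes the model and an auxiliary labeling problem. Section 3 treats two intrees. Section 4 gives the tight order of approximation, Section 5 gives the explicit constant, and Section 6 concludes.

## 2 The $k$-Intree Choice Model

Let $N$ be a set of products with revenues $r_i\ge0$. As in [16], we allow null products, which have zero revenue. We write $p$ for the number of distinct positive revenues, or *prices*, and $[k]$ for $\{1,\dots,k\}$.

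Customer class $g\in\mathcal G$ arrives with probability $\lambda_g$ and buys the first offered product on its list $\sigma_g$, if there is one. Let $R(S)$ be the expected revenue of $S\subseteq N$, and let

$$R^*=\max_{S\subseteq N}R(S),\qquad W=\sum_{g\in\mathcal G}\lambda_g\max_{i\in\sigma_g}r_i .$$

Clearly $R^*\le W$.

A *$k$-intree instance* includes rooted trees $T_1,\dots,T_k$ on $N$. Each class is assigned to one tree, and its list is the path from some node to the root of that tree. A tree may have no classes, so hardness for $k$ trees implies hardness for more. We write $\mathrm{Gap}(c,s)$ for the problem of distinguishing $R^*\ge cW$ from $R^*\le sW$. If it is NP-hard, then so is achieving any guarantee above $s/c$.

**Proposition 2.1.** *An assortment with revenue at least $W/\min\{k,p\}$ can be found in polynomial time.*

*Proof.* Let $S_t$ contain each product whose revenue is at least that of all its ancestors in $T_t$. On any list from $T_t$, the first product of maximum revenue is in $S_t$ and no earlier product is. Hence $\sum_t R(S_t)\ge W$.

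Next, for each price $r$, the assortment $\{i:r_i\ge r\}$ collects $r$ from every class whose maximum revenue is $r$. The revenues of these $p$ assortments therefore also sum to at least $W$. We take the best of the $k+p$ candidates. □

Our hard instances come in two forms. In *spider form*, each tree consists of disjoint paths attached to a common null root, and every other product lies on at most $k$ lists. In *path form*, each tree is a path. We obtain both from the following problem.

A *blocking system* $I$ with $k$ colors is a finite set of *units*. Unit $u$ has a weight $w_u$, a positive integer *level* $h(u)$, a color in $[k]$, and *options* $1,\dots,L_u$. The weights are nonnegative and sum to one. Option $a$ of $u$ has a set $B(u,a)$ of *requirements* $(v,b)$, where $v$ is a unit and $b\in[L_v]$. We impose two conditions:

- Every unit named in $B(u,a)$ has a higher level than $u$.
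- No unit is named twice in $B(u,a)$, and $u$ and the named units have pairwise distinct colors.

A *labeling* assigns each unit a label $\ell(u)\in\{0,\dots,L_u\}$. We call $u$ *active* if $\ell(u)\ge1$. The labeling is *feasible* if $\ell(v)<b$ whenever $u$ is active and $(v,b)\in B(u,\ell(u))$. Its value is the total weight of the active units, and $\mathrm{val}(I)$ is the largest value of a feasible labeling.

**Lemma 2.2.** *Given a system $I$ with $k$ colors and an integer $\Gamma\ge2$, we can construct in polynomial time a $k$-intree instance, in either form, with*

$$\mathrm{val}(I)\le R^*/W\le \mathrm{val}(I)+1/\Gamma .$$

*Any assortment $S$ efficiently yields a feasible labeling of value at least $R(S)/W-1/\Gamma$. In spider form, $p$ equals the number of levels.*

*Proof.* Number the levels consecutively from one. For path form, first break ties so that all units have different levels.

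Create a product $(u,a)$ with revenue $\Gamma^{h(u)}$ for each option. The *string* of unit $v$ is formed as follows. For $b=1,\dots,L_v$ in turn, write all products $(u,a)$ with $(v,b)\in B(u,a)$, and then write $(v,b)$. By the condition on colors, no product appears twice among the strings of one color.

For spider form, $T_c$ is obtained by joining the last product of each string of color $c$ to the null root. Unused products become extra leaves. For path form, $T_c$ lists the unused products and then the strings of color $c$ in decreasing order of level, with the last product as its root.

Class $v$ starts at the beginning of its string. It has probability $w_v\Gamma^{-h(v)}/\Lambda$, where $\Lambda$ is a normalizing constant. In both forms, the products $(v,b)$ have revenue $\Gamma^{h(v)}$, and all other products on this list have revenue at most $\Gamma^{h(v)-1}$. Thus $W=1/\Lambda$.

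Given a feasible labeling, offer $(u,\ell(u))$ for each active $u$. If $v$ is active, feasibility ensures that no offered product precedes $(v,\ell(v))$ on its list. So class $v$ contributes $w_vW$.

Conversely, given $S$, set $\ell(v)=b$ if class $v$ buys $(v,b)$, and set $\ell(v)=0$ if it buys none of its own products. Suppose $\ell(u)=a\ge1$ and $(v,b)\in B(u,a)$. Then $(u,a)$ is offered and precedes $(v,b),\dots,(v,L_v)$, so $\ell(v)<b$. The labeling is therefore feasible. Each active class contributes $w_vW$, and the other classes contribute at most $W/\Gamma$ in total. □

Placing the null root at the front of every string gives the same result for $k$ outtrees.

We will repeatedly sample units with distinct colors. If $\theta_1,\dots,\theta_k\in[0,1]$ have mean $\bar\theta$ and $K$ is a uniformly random $m$-subset of $[k]$, Maclaurin's inequality gives

$$\mathbb E\prod_{c\in K}(1-\theta_c)\le(1-\bar\theta)^m\le e^{-m\bar\theta}. \tag{1}$$

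## 3 Two Intrees

**Theorem 3.1.** *For two intrees, it is NP-hard to find an assortment with revenue at least $0.99R^*$. This holds in spider form with two prices, and in path form.*

*Proof.* We reduce from maximum cut on a graph $(V,E)$. Each vertex $v$ becomes a unit of color 1, level 2 and weight $\deg(v)/(4|E|)$. It has one option, with no requirements. Each edge $\{u,v\}$ becomes a unit of color 2, level 1 and weight $1/(2|E|)$. It has two options, which require $(u,1)$ and $(v,1)$ respectively.

An edge can be active exactly when one of its endpoints is inactive. Fix the active vertices, activate every edge that can be active, and divide each vertex's weight equally among its edges. An edge then accounts for $3/(4|E|)$ if exactly one endpoint is active, and for $2/(4|E|)$ otherwise. Hence $\mathrm{val}(I)=(2+c)/4$, where $c\ge1/2$ is the largest fraction of edges in a cut.

Apply Lemma 2.2 with $\Gamma=1000$. An assortment with revenue at least $0.99R^*$ gives a cut whose fraction of edges is at least

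$$c-0.01(2+c)-0.004\ \ge\ 0.942\,c .$$

Approximating maximum cut within any constant above $16/17$ is NP-hard [10], and $0.942>16/17$. □

Taking $\Gamma>4|E|$ shows that computing $R^*$ is NP-hard as well. When capacities do not bind, the value of the choice-based linear program is $R^*$ times the length of the horizon. So, unless P = NP, the reduced linear program of [16] has no efficiently constructible analogue for two intrees.

## 4 The Tight Order of Approximation

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Fix $\epsilon\in(0,1/4)$, $p\ge2$ and $k\ge Cp\,\epsilon^{-1}\ln(1/\epsilon)$. Then $\mathrm{Gap}(1-\epsilon,(1+\epsilon)/p)$ is NP-hard for $k$ intrees in spider form with $p$ prices. The same gap is NP-hard in path form when the number of prices is unrestricted.*

We reduce from label cover. An instance has a bipartite graph with sides $Z$ and $Y$, alphabets $\Sigma_Z$ and $\Sigma_Y$, and a map $\pi_e:\Sigma_Z\to\Sigma_Y$ for each edge $e=(z,y)$. An assignment of symbols satisfies $e$ if $\pi_e$ sends the symbol of $z$ to that of $y$. The value of the instance is the largest fraction of edges that can be satisfied. Random vertices are drawn as endpoints of a uniformly random edge.

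The PCP theorem [2] and parallel repetition [17] give an absolute constant $\kappa$ such that the following holds for each fixed integer $q\ge2$. A 3SAT formula $\varphi$ can be mapped in polynomial time to an instance with alphabets of size at most $q^\kappa$. The value of the instance is 1 if $\varphi$ is satisfiable, and at most $q^{-3}$ otherwise.

Call a system *plain* if all its requirements have the form $(v,1)$. An option is then just a set of units that must be inactive. The next lemma is the recursive step.

**Lemma 4.2.** *Fix $k$, $q\ge2$ and $\alpha\in(0,1]$, and let $m=\lceil(\kappa+1)q\ln q/\alpha\rceil$. Let $I$ be a plain system with $k$ colors and levels $1,\dots,p$ of equal weight. From $I$ and $\varphi$ we can construct in polynomial time a plain system $I'$, with $k+m$ colors and levels $1,\dots,2p$ of equal weight, such that:*

1. *If $\varphi$ is satisfiable, then $\mathrm{val}(I')\ge(1-\frac1{2q})\,\mathrm{val}(I)$.*
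2. *If $\varphi$ is unsatisfiable and $\mathrm{val}(I)\le\alpha$, then $\mathrm{val}(I')\le(1+\frac2q)\frac\alpha2$.*

*Proof.* Let $k'=k+m$. The system $I'$ has two halves, each of weight $1/2$.

*Upper half.* Let $\bar I$ consist of $k'$ equally weighted copies of $I$, recolored by the $k'$ cyclic shifts of $[k']$. Each color has weight $1/k'$ in $\bar I$, and $\mathrm{val}(\bar I)=\mathrm{val}(I)$. For each $y\in Y$ and $x\in[q]^{\Sigma_Y}$, include a copy $\bar I_{y,x}$ with its levels raised by $p$. Its share of the upper half is the probability of $(y,x)$ when $x$ is uniform.

*Lower half.* Draw a random $z\in Z$ and a uniformly random $m$-set $K\subseteq[k']$. Then, independently for each $a\in\Sigma_Z$ and $c\in K$, do the following:

- Draw a random edge $e=(z,y)$ at $z$.
- Draw $x$ uniformly subject to $x_{\pi_e(a)}=1$.
- Draw a unit $v_{a,c}$ of color $c$ from $\bar I_{y,x}$, with probability proportional to its weight.

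For every possible outcome of this experiment, include a copy of $I$ whose share of the lower half is the probability of that outcome. Recolor the copy with the $k$ colors outside $K$. Replace each option $O$ of each of its units by the options

$$O\cup\{v_{a,c}:c\in K\},\qquad a\in\Sigma_Z .$$

The conditions on levels and colors hold. The experiment makes a constant number of draws, so its outcomes can be listed in polynomial time.

*Part 1.* Fix an assignment $a(\cdot),b(\cdot)$ that satisfies every edge. Make all of $\bar I_{y,x}$ inactive when $x_{b(y)}=1$. This affects a $1/q$ fraction of the upper half. In every other copy of $I$, use an optimal labeling, and in a lower copy choose the options indexed by $a(z)$. This is feasible, because each $v_{a(z),c}$ was drawn from a copy with $x_{b(y)}=1$.

*Part 2.* Fix a feasible labeling of $I'$. It induces a feasible labeling of $I$ on each copy. We may therefore write the active fraction of the weight of $\bar I_{y,x}$ as $\alpha f_y(x)$, with $f_y(x)\in[0,1]$. Define

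$$F(z,a)=\mathbb E_{e=(z,y)}\,\mathbb E_x\big[f_y(x)\mid x_{\pi_e(a)}=1\big],\qquad F(z)=\min_aF(z,a),$$

where $e$ is a random edge at $z$. Let $a(z)$ attain the minimum.

Call a lower copy *open* if, for some $a$, all the units $v_{a,c}$ are inactive. Only open copies can contain active units. The value of the labeling is therefore at most

$$\tfrac\alpha2\big(\mathbb E f_y(x)+\Pr(\text{open})\big). \tag{2}$$

For fixed $z$ and $a$, the probability that a draw of color $c$ is active has mean $\alpha F(z,a)$ over $c\in[k']$. By (1) and a union bound over $a$,

$$\Pr(\text{open}\mid z)\le q^\kappa e^{-m\alpha F(z)} .$$

The right side is at most $1/q$ when $F(z)\ge1/q$. So for every $z$,

$$F(z)+\Pr(\text{open}\mid z)\le1+1/q. \tag{3}$$

It remains to compare $\mathbb E f_y(x)$ with $\mathbb EF(z)$. Let $d_y(b)=\mathbb E_xf_y(x)-\mathbb E_x[f_y(x)\mid x_b=1]$. The functions $(q\mathbf 1[x_b=1]-1)/\sqrt{q-1}$, for $b\in\Sigma_Y$, are orthonormal. Bessel's inequality thus gives $\sum_bd_y(b)^2\le q$.

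Let $t_y(b)$ be the fraction of edges $e=(z,y)$ at $y$ with $\pi_e(a(z))=b$. Giving each $y$ its most frequent symbol satisfies a fraction $\mathbb E_y\max_bt_y(b)$ of the edges, so this quantity is at most $q^{-3}$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E f_y(x)-\mathbb EF(z)=\mathbb E_y\sum_bt_y(b)d_y(b)\le\sqrt{q\,\mathbb E_y\max_bt_y(b)}\le\frac1q .$$

Combining this with (2) and (3) proves the claim. □

*Proof of Theorem 4.1.* Let $q=\lceil9/\epsilon\rceil$ and $J=\lceil\log_2p\rceil$. Start with a single unit that has one empty option, and set $\alpha_0=1$. For $j=1,\dots,J$, apply Lemma 4.2 with parameters $q_j$ and $\alpha_{j-1}$, always using the same formula $\varphi$, where

$$q_j=q(J-j+1)^2,\qquad \alpha_j=(1+2/q_j)\,\alpha_{j-1}/2 .$$

Since $J$ is constant, the construction takes polynomial time. Since $\sum_j1/q_j\le2/q$, we have $2^{-j}\le\alpha_j\le e^{4/q}2^{-j}$. Writing $i=J-j+1$, the number of colors is at most

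$$1+J+(\kappa+1)\sum_{i\ge1}qi^2\ln(qi^2)\,2^{J-i}=O(p\,q\ln q).$$

The final system has value at least $1-1/q$ if $\varphi$ is satisfiable, and at most $e^{4/q}2^{-J}$ otherwise.

Delete its lowest $2^J-p$ levels, which no remaining requirement names, and multiply the weights by $2^J/p<2$. The two bounds become $1-2/q$ and $e^{4/q}/p$. Finally, apply Lemma 2.2 with $\Gamma=qp$, and note that $e^{4/q}+1/q\le1+9/q\le1+\epsilon$. □

**Corollary 4.3.** *Unless P = NP, the best polynomial time guarantee for fixed $k$ and at most $p$ prices is $\Theta(1/\min\{k,p\})$, with absolute constants. With unrestricted prices it is $\Theta(1/k)$.*

*Proof.* Proposition 2.1 gives the algorithm. Take $\epsilon=1/5$ in Theorem 4.1, so that its condition reads $k\ge C'p$, and let $p'=\min\{p,\lfloor k/C'\rfloor\}$. If $p'\ge2$, every guarantee above $1.5/p'$ is NP-hard. Otherwise $\min\{k,p\}$ is bounded by an absolute constant and there is nothing to prove. For unrestricted prices, take $p=k$. □

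## 5 An Explicit Constant

In Theorem 4.1, the number of trees grows as $\epsilon$ shrinks, and it depends on $\kappa$. In this section we remove both dependencies by making use of the order of a unit's options.

A *unique game* is a label cover instance in which the two alphabets coincide and all maps are permutations. The Unique Games Conjecture (UGC) [12] states that, for every $\delta>0$, 3SAT reduces in polynomial time to unique games over a fixed alphabet, with value at least $1-\delta$ for satisfiable formulas and at most $\delta$ otherwise.

**Theorem 5.1.** *Assume the UGC. For every fixed $k\ge8$ and $\epsilon\in(0,1/8)$, $\mathrm{Gap}(1-\epsilon,7/k)$ is NP-hard for $k$ intrees, in spider form and in path form.*

For distributions $\mu,\nu$ on $\{0,\dots,L\}$, define

$$|\mu|=1-\mu(0),\qquad \beta(\mu,\nu)=\sum_{1\le a\le b\le L}\mu(a)\nu(b).$$

Our starting point is an acyclic graph in which labels can either decrease along almost all arcs, or must fail to decrease along many arcs within every large set.

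**Lemma 5.2.** *Assume the UGC. For every $\eta\in(0,1)$ there is an integer $n$ such that the following holds for every fixed $L$. A formula $\varphi$ can be mapped in polynomial time to an acyclic digraph $H$, whose paths have bounded length, and a probability distribution on its arcs $(z,y)$, such that:*

1. *If $\varphi$ is satisfiable, some $\psi:V(H)\to\{0,\dots,n-1\}$ has $\Pr(\psi(z)>\psi(y))\ge1-\eta$.*
2. *If $\varphi$ is unsatisfiable, all distributions $(\mu_z)_{z\in V(H)}$ on $\{0,\dots,L\}$ satisfy*
$$\mathbb E\,\beta(\mu_z,\mu_y)\ge\tfrac12\big(\mathbb E|\mu_z|\big)^2-\eta .$$

The proof is in Appendix A. It is important that $n$ does not depend on $L$.

Call a system *ordered* if every unit $u$ has $L$ options and a set $O(u)$ of units such that $B(u,a)=\{(v,a):v\in O(u)\}$. Feasibility then means that each active unit $u$ has a larger label than every unit in $O(u)$.

**Lemma 5.3.** *Fix $k$, $L$, $\alpha>0$ and $\eta\le10^{-3}$. Let $n$ and $H$ be as in Lemma 5.2, and let $m=\lceil13/\alpha\rceil$. From an ordered system $I$ with $k$ colors we can construct in polynomial time an ordered system $I'$, with $k+m$ colors and the same $L$, such that:*

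1. *Suppose $\varphi$ is satisfiable and $I$ has a feasible labeling of value $\gamma$ with labels at most $b\le L/n$. Then $I'$ has one of value at least $\gamma-m\eta$ with labels at most $nb$.*
2. *If $\varphi$ is unsatisfiable and $\mathrm{val}(I)\le\alpha$, then $\mathrm{val}(I')\le\alpha/3$.*

*Proof.* Let $k'=k+m$, and discard arcs of probability zero. We build a block $I_z$ for each vertex $z$ of $H$, starting from the sinks. Each block has internal weights that sum to one.

For vertex $z$, draw a uniformly random permutation of $[k']$, and let $K$ be the image of its last $m$ elements. If $z$ is not a sink, do the following independently for each $c\in K$. Draw an arc $(z,y_c)$ conditioned on its tail being $z$. Then draw a unit $v_c$ of color $c$ from $I_{y_c}$, with probability proportional to its internal weight.

For each outcome, $I_z$ contains a copy of $I$, weighted by the probability of the outcome and recolored by the permutation. We add all the drawn units $v_c$ to $O(u)$ for every unit $u$ of this copy. Since the permutation is uniform, each color has internal weight $1/k'$ in every block.

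The system $I'$ is the union of the blocks, where $I_z$ is weighted by the probability that $z$ is the tail of a random arc. Since $H$ is acyclic, we can shift levels so that $I_y$ lies entirely above $I_z$ for each arc $(z,y)$. Each block has size polynomial in the total size of the blocks it draws from. Paths in $H$ have bounded length, so the whole construction is polynomial.

*Part 1.* Call a copy in $I_z$ *good* if $\psi(y_c)<\psi(z)$ for all of its drawn arcs. By a union bound, the other copies have total weight at most $m\eta$, and we make them inactive. In a good copy, use the given labeling of $I$ and add $\psi(z)b$ to every nonzero label. Requirements within the copy still hold. Each $v_c$ has label at most $(\psi(y_c)+1)b\le\psi(z)b$, so the new requirements hold as well.

*Part 2.* Fix a feasible labeling. For $a\ge1$, let $\alpha\mu_z(a)$ be the internal weight of the units of $I_z$ with label $a$. At most an $\alpha$ fraction of each copy is active. We can therefore complete $\mu_z$ to a distribution by putting the remaining mass on 0. The value of the labeling is $\alpha M$, where $M=\mathbb E|\mu_z|$.

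Fix a vertex $z$ that is not a sink, and let

$$F_z(a)=\sum_{b=1}^a\mu_z(b),\qquad G_z(a)=\mathbb E\Big[\sum_{b=a}^L\mu_y(b)\ \Big|\ z\Big].$$

A copy in $I_z$ can use a label in $\{1,\dots,a\}$ only if all of its units $v_c$ have labels below $a$. Averaged over colors, a draw has label at least $a$ with probability $\alpha G_z(a)$. By (1), the eligible copies have internal weight at most $e^{-m\alpha G_z(a)}$. At most an $\alpha$ fraction of each is active, so

$$F_z(a)\le e^{-13G_z(a)} .$$

Summing over the labels with $\mu_z(a)>0$, we obtain

$$13\sum_{a\ge1}\mu_z(a)G_z(a)\le\sum_{a\ge1}\mu_z(a)\ln\frac1{F_z(a)}\le\int_0^{|\mu_z|}\ln\frac1t\,dt=|\mu_z|\ln\frac e{|\mu_z|}.$$

The expectation of the left side is $13\,\mathbb E\beta(\mu_z,\mu_y)$. The right side is concave in $|\mu_z|$. Lemma 5.2 therefore gives

$$6.5M^2-13\eta\le M\ln(e/M).$$

If $M>1/3$, the right side is at most $2.1M\le6.3M^2$. Then $0.2M^2\le13\eta\le0.013$, which is impossible for $M>1/3$. Hence $M\le1/3$. □

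*Proof of Theorem 5.1.* Let $J\ge1$ be the least integer with $3^J\ge k/6.9$, and let $\alpha_j=3^{J-j}\cdot6.9/k$. Then $1\le\alpha_0<3$. Let $\eta=\min\{10^{-3},\epsilon/k\}$, take $n$ from Lemma 5.2, and set $L=n^J$.

Start with a single unit that has $L$ options and no requirements. For $j=1,\dots,J$, apply Lemma 5.3 with $\alpha=\alpha_{j-1}$. The number of colors is at most

$$1+J+\sum_{j=1}^J\frac{13}{\alpha_{j-1}}=1+J+6.5\Big(\frac k{6.9}-\frac1{\alpha_0}\Big)\le(J-1)+0.943k .$$

This is less than $k$, because $J-1\le3^{J-2}<k/20$.

If $\varphi$ is satisfiable, give the initial unit label 1. After $j$ steps the labels are at most $n^j$, so Part 1 applies at every step. The final value is at least $1-k\eta\ge1-\epsilon$. If $\varphi$ is unsatisfiable, the final value is at most $\alpha_J=6.9/k$. Lemma 2.2 with $\Gamma=10k$ completes the proof. □

## 6 Conclusion

Unless P = NP, the tractability of the tree model does not extend to a second intree, and the loss with $k$ intrees is linear in $k$. Running the dynamic program of [16] on each segment separately gives a $1/k$ guarantee for any mixture of $k$ of their tree models. Our results show that this guarantee has the optimal order, and under the UGC it is within a factor of 7 of optimal.

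We have not determined the exact constant. In particular, the best guarantee for two intrees is only shown to lie between $1/2$ and $0.99$. Our path instances also use exponentially many orders of magnitude in price, and it would be interesting to understand a constant number of paths with polynomially bounded prices.

## A Proof of Lemma 5.2

The function $\beta$ is bilinear, and it is 1-Lipschitz in each argument with respect to total variation distance $d_{TV}$. By symmetry, $\beta(\mu,\mu)\ge|\mu|^2/2$. We need two further tools.

**Split pairs.** A *split pair of depth $D$* is a random pair $s<t$ of $D$-bit integers, drawn as follows. Choose $j\in\{0,\dots,D-1\}$ and then $\rho\in\{0,1\}^j$ uniformly. Let $s$ begin with $\rho0$ and let $t$ begin with $\rho1$, with all remaining bits independent and uniform.

Suppose that each $D$-bit integer $s$ has a distribution $\mu_s$ on a common set of at most $A$ symbols. Write $\mu_\rho$ for the average of $\mu_s$ over all $s$ that begin with $\rho$. If $D\ge\xi^{-2}\ln A$, then

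$$\mathbb E\,d_{TV}(\mu_{\rho0},\mu_\rho)=\mathbb E\,d_{TV}(\mu_{\rho1},\mu_\rho)\le\xi. \tag{4}$$

The two distances are equal because $\mu_\rho$ is the midpoint of $\mu_{\rho0}$ and $\mu_{\rho1}$. For the bound, let $U$ be a uniform $D$-bit integer and let $X\sim\mu_U$. By the chain rule, the mean of $\mathrm{KL}(\mu_{\rho b}\|\mu_\rho)$ over $\rho$ and a uniform bit $b$ equals $I(X;U)/D\le\xi^2$. The inequalities of Pinsker and Jensen then give (4).

**Noise stability.** A *noisy copy* of $x\in\mathbb Z_n^\Sigma$ resamples each coordinate uniformly and independently with probability $\xi$. Let $\mathsf Tf(x)$ be the mean of $f$ over noisy copies of $x$.

The influence $\mathrm{Inf}_i^{\le d}(f)$ is the sum of the squared moduli of the Fourier coefficients of $f$ whose support contains $i$ and has size at most $d$. It is convex in $f$. For $[0,1]$-valued $f$, each influence is at most 1 and their sum is at most $d$.

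We use the following consequence of [14, Theorem 4.4]. For all $n\ge2$ and $\xi,\zeta\in(0,1)$, there are $d\ge1$ and $\tau\in(0,1)$, independent of $\Sigma$, such that every $f:\mathbb Z_n^\Sigma\to[0,1]$ with $\max_i\mathrm{Inf}_i^{\le d}(f)\le\tau$ satisfies

$$\mathbb E[(\mathsf Tf)^2]\le(\mathbb Ef)^{1+\xi/2}+\zeta. \tag{5}$$

Indeed, the left side is the noise stability of $f$ at correlation $c=(1-\xi)^2$. The cited theorem bounds it, up to $\zeta$, by the stability of a Gaussian halfspace of measure $\mathbb Ef$. By Gaussian hypercontractivity, the latter is at most $(\mathbb Ef)^{2/(1+c)}$, and $2/(1+c)\ge1+\xi/2$.

**Parameters.** Choose a positive rational $\xi\le\eta/8$, and choose $\theta>0$ with $\theta^{\xi/2}\le\xi$. Set

$$A=\lceil2/\theta\rceil+2,\qquad D=\lceil\xi^{-2}\ln A\rceil,\qquad n=\lceil2^D/\xi\rceil .$$

None of these depends on $L$. Take $d,\tau$ from (5) with $\zeta=\xi/A$, and apply the UGC with $\delta=\xi\tau^2/(4dL^2)$. Let $\Sigma$ be the alphabet of the game. We write its edges as $e=(v,o)$, where $\pi_e$ must send the symbol of $v$ to that of $o$.

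**Step 1: a digraph that may have cycles.** The vertices are the pairs $(v,x)$ with $x\in\mathbb Z_n^\Sigma$. To draw an arc, choose a random $o$ and independent random edges $e=(v,o)$ and $e'=(v',o)$. Choose a uniform $x$ and a split pair $s<t$ of depth $D$. Let $x'$ and $x''$ be independent noisy copies of $x+t\mathbf 1$ and $x+s\mathbf 1$. The arc goes from $z=(v,x'\circ\pi_e)$ to $y=(v',x''\circ\pi_{e'})$.

Suppose $\varphi$ is satisfiable, and let $a(\cdot)$ be an assignment of value at least $1-\delta$. Set $\psi(v,x)=x_{a(v)}\in\{0,\dots,n-1\}$. Then $\psi(z)-\psi(y)=t-s>0$ unless one of three events occurs:

- one of the two edges is unsatisfied;
- coordinate $a(o)$ is resampled in one of the two copies;
- $x_{a(o)}\ge n-2^D$.

These events have total probability at most $2\delta+2\xi+\xi\le\eta$.

Now suppose $\varphi$ is unsatisfiable. We claim that all distributions $(\mu_z)$ on $\{0,\dots,L\}$ satisfy

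$$\mathbb E\beta(\mu_z,\mu_y)\ge\tfrac12(\mathbb E|\mu_z|)^2-5\xi. \tag{6}$$

Define the distribution-valued functions $f^o(x)=\mathbb E_{e=(v,o)}\,\mu_{(v,x\circ\pi_e)}$ and $g^o=\mathsf Tf^o$, and let $M_o=\mathbb E_x|f^o(x)|$. Then $\mathbb E|\mu_z|=\mathbb E M_o$, and by bilinearity

$$\mathbb E\beta(\mu_z,\mu_y)=\mathbb E\,\beta\big(g^o(x+t\mathbf 1),\,g^o(x+s\mathbf 1)\big).$$

For an interval $Q\subseteq[L]$, let $f^o_Q(x)$ and $g^o_Q(x)$ be the masses that $f^o(x)$ and $g^o(x)$ give to $Q$. Call $o$ *bad* if $\mathrm{Inf}_i^{\le d}(f^o_Q)>\tau$ for some interval $Q$ and some $i$.

We first show that few vertices are bad. Assign each bad $o$ such a symbol $i$. For each $v$, list the coordinates that have influence at least $\tau/2$ on $x\mapsto\mu_{(v,x)}(Q)$ for some interval $Q$. There are at most $2dL^2/\tau$ of them, and we assign $v$ one at random, or any symbol if the list is empty. By convexity, $\pi_e^{-1}(i)$ is on the list of $v$ for at least a $\tau/2$ fraction of the edges at a bad $o$. In expectation, this assignment satisfies at least a fraction $\Pr(o\text{ is bad})\,\tau^2/(4dL^2)$ of the edges. Hence $\Pr(o\text{ is bad})\le\xi$.

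Next, fix $o$ and partition $[L]$ into intervals from left to right. At each step, take the longest interval $Q$ with $\mathbb Ef^o_Q\le\theta$, or a single label if there is no such interval. Any two consecutive intervals have total mass above $\theta$, so there are at most $A-1$ intervals.

Let $\hat g(x)$ be obtained from $g^o(x)$ by replacing each nonzero label with the index of its interval. This changes the event $1\le a\le b$ only if $a$ and $b$ lie in the same interval and that interval has more than one label. Therefore

$$\beta\big(g^o(x_1),g^o(x_2)\big)\ge\beta\big(\hat g(x_1),\hat g(x_2)\big)-\sum_{Q:|Q|>1}g^o_Q(x_1)\,g^o_Q(x_2), \tag{7}$$

where $Q$ ranges over the partition. We take $x_1=x+t\mathbf 1$ and $x_2=x+s\mathbf 1$, and bound the expectations of the two terms on the right.

For the first term, fix $x$ and apply (4) to $\nu_s=\hat g(x+s\mathbf 1)$. Since $s$ and $t$ are independent given $\rho$,

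$$\mathbb E\beta(\nu_t,\nu_s)=\mathbb E\beta(\nu_{\rho1},\nu_{\rho0})\ge\mathbb E\beta(\nu_\rho,\nu_\rho)-2\xi\ge\tfrac12\mathbb E|\nu_\rho|^2-2\xi .$$

Averaging over $x$ and using Jensen's inequality gives at least $M_o^2/2-2\xi$.

By Cauchy–Schwarz, the sum in (7) has expectation at most $\sum_{|Q|>1}\mathbb E[(g_Q^o)^2]$. This is always at most 1. If $o$ is not bad, (5) bounds it by $\theta^{\xi/2}+A\zeta\le2\xi$. Its average over $o$ is thus at most $3\xi$. Averaging (7) over $o$ and applying Jensen's inequality once more proves (6).

**Step 2: removing the cycles.** Let $D'=\lceil\xi^{-2}\ln(L+1)\rceil$. The vertices of $H$ are the pairs $(z,s)$, where $z$ is a vertex from Step 1 and $0\le s<2^{D'}$. A random arc goes from $(z,s)$ to $(y,t)$, where $(z,y)$ is a random arc from Step 1 and $s<t$ is an independent split pair of depth $D'$. Thus $H$ is acyclic and its paths have fewer than $2^{D'}$ arcs.

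Part 1 follows by setting $\psi(z,s)=\psi(z)$. For Part 2, apply (4) to the family $(\mu_{z,s})_s$ for each $z$, and then apply (6) for each $\rho$. This gives

$$\mathbb E\beta(\mu_{z,s},\mu_{y,t})=\mathbb E\beta(\mu_{z,\rho0},\mu_{y,\rho1})\ge\mathbb E\beta(\mu_{z,\rho},\mu_{y,\rho})-2\xi\ge\tfrac12\big(\mathbb E|\mu_{z,\rho}|\big)^2-7\xi .$$

By (4), $\mathbb E|\mu_{z,\rho}|$ is within $\xi$ of $\mathbb E|\mu_{z,\rho0}|=\mathbb E|\mu_{z,s}|$. The last expression is therefore at least $\frac12(\mathbb E|\mu_{z,s}|)^2-8\xi$, and $8\xi\le\eta$. □
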